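\documentclass[11pt,fleqn]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\begin{trivlist}\item[]\textbf{Proof.}}{\hfill$\Box$\end{trivlist}}

\newcommand{\tvt}{\mathbf{t}}
\newcommand{\tvf}{\mathbf{f}}
\newcommand{\tvu}{\mathbf{u}}
\newcommand{\Vu}{V_{\tvu}}
\newcommand{\vu}{v_{\tvu}}
\newcommand{\ileq}{\leq_i}
\newcommand{\meet}{{\textstyle\bigsqcap}}
\newcommand{\join}{{\textstyle\bigsqcup}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\com}{\mathit{com}}
\newcommand{\parents}[1]{\mathit{par}(#1)}

\begin{document}

\title{Weighted Abstract Dialectical Frameworks:\\
A Short Proof of the Semilattice Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
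\maketitle

\begin{abstract}
Weighted abstract dialectical frameworks (wADFs) evaluate arguments in an ordered set of acceptance degrees. Brewka, P\"uhrer, Strass, Wallner and Woltran extended Dung's structure theorem to them: preferred interpretations are complete, the grounded interpretation is the least complete one, and the complete interpretations form a complete meet-semilattice. We derive this theorem from one short interpolation lemma, for information orderings with non-empty meets and directed joins and with no finiteness assumption. The proof invokes no fixpoint theorem and uses no ordinals, no axiom of choice and no auxiliary space of operators. If joins are required for ascending sequences only, the same proof still gives all non-empty meets of complete interpretations, while examples show that the grounded interpretation and directed joins may then fail to exist.
\end{abstract}

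\section{Introduction}\label{sec:intro}

Abstract argumentation asks which positions can be held coherently, given only how arguments bear on each other. For frameworks in which the sole relation is attack, Dung \cite[Theorem~25]{Dung} described how the main answers fit together. The complete extensions form a complete semilattice, which has the grounded extension at its bottom and contains all preferred extensions.

This description has survived two generalizations. Abstract dialectical frameworks (ADFs) \cite{BW} give each argument its own Boolean acceptance condition, and the corresponding result is \cite[Theorem~1]{Revisited}. Weighted ADFs replace the two truth values by arbitrary acceptance degrees, ordered by information content. For them the result is due to Brewka, P\"uhrer, Strass, Wallner and Woltran \cite[Theorem~3.11]{wADF}, and it is the central structural statement of their report.

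The substance of the theorem is that certain fixpoints of a monotone operator exist. There are two obstacles. The operator need not be continuous, so countably many iterations may not reach a fixpoint. Moreover, interpretations can contradict each other, so one cannot take the join of all admissible ones, as Tarski's argument \cite{Tarski} would. The proof in \cite{wADF} relies on the fixpoint theorem for complete partial orders \cite[Theorem~8.22]{DP} and refers to \cite{Strass,Revisited} for the remaining steps.

Our aim is a proof that needs none of this. Among the admissible interpretations lying between given bounds, we keep those that contradict none of the others. They do have a join, and this join is complete. Three choices of the bounds then give the grounded interpretation, the meets and the directed joins. Selecting interpretations by compatibility is an idea from ideal semantics \cite{DMT,Caminada}. Here it takes the place of the space of operators in Pataraia's proof of the fixpoint theorem \cite{Pataraia,BL}.

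Section~\ref{sec:background} recalls the definitions. Section~\ref{sec:general} contains the whole proof. Section~\ref{sec:alternative} deals with the different ways of reading the completeness condition in \cite{wADF}. Section~\ref{sec:conclusions} compares the proof with earlier ones.

\section{Background}\label{sec:background}

We say \emph{meet} ($\meet$) for greatest lower bound and \emph{join} ($\join$, or $\sqcup$ for two elements) for least upper bound. A set is \emph{directed} if it is non-empty and contains an upper bound for any two of its elements. We take \emph{complete meet-semilattice} in the strong sense: all non-empty subsets have meets, and all directed subsets have joins.

\begin{definition}[\cite{wADF}]\label{def:wadf}
A wADF $D=(S,L,C,V,\ileq)$ consists of a set $S$ of statements, links $L\subseteq S\times S$, a non-empty set $V$ of values, and an acceptance condition $C_s:(\parents{s}\to V)\to V$ for each $s\in S$, where $\parents{s}=\{s'\mid (s',s)\in L\}$. The information ordering $\ileq$ is a complete partial order (CPO) on $\Vu=V\cup\{\tvu\}$, where $\tvu\notin V$. This means:
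\begin{itemize}
\item[(C1)] $\tvu$ is the least element;
\item[(C2)] non-empty subsets have meets;
\item[(C3)] directed subsets have joins.
\end{itemize}
\end{definition}

Condition (C3) is the hypothesis of the fixpoint theorem that \cite{wADF} cites from \cite{DP}. The definition in \cite{wADF} phrases it in terms of ascending chains. We will record where (C3) is used, so that Section~\ref{sec:alternative} can cover this wording too. The following definitions depend on (C1) and (C2) only.

An \emph{interpretation} is a map $v:S\to\Vu$. Interpretations are ordered pointwise, and each of (C1)--(C3) passes to them, with meets and joins computed pointwise. The least interpretation is denoted by $\vu$. The set of \emph{completions} of $v$ is $[v]_c=\{w:S\to V\mid v\ileq w\}$. It is non-empty, since $\tvu$ can be replaced everywhere by one fixed value. The \emph{characteristic operator} is
\[
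\Gamma_D(v)(s)=\meet\{C_s(w|_{\parents{s}})\mid w\in[v]_c\}.
\]
One calls $v$ \emph{admissible} if $v\ileq\Gamma_D(v)$ and \emph{complete} if $v=\Gamma_D(v)$. These interpretations form the sets $\adm(D)\supseteq\com(D)$. The maximal elements of $\adm(D)$ are \emph{preferred}, and a least fixpoint of $\Gamma_D$ is \emph{grounded}. Joins and meets of interpretations are taken among all interpretations, unless we add ``in $\com(D)$''.

\begin{example}\label{ex:running}
Let $V=\{\tvt,\tvf\}$, with $\tvt$ and $\tvf$ incomparable. Let the statements $p,q,r$ have acceptance conditions $\neg q$, $\neg p$ and $p\lor q$, respectively. Writing $v$ as $(v(p),v(q),v(r))$, we find
\begin{align*}
\com(D)&=\{(\tvu,\tvu,\tvu),\ (\tvt,\tvf,\tvt),\ (\tvf,\tvt,\tvt)\},\\
\adm(D)&=\com(D)\cup\{(\tvt,\tvf,\tvu),\ (\tvf,\tvt,\tvu)\}.
\end{align*}
The preferred interpretations are $(\tvt,\tvf,\tvt)$ and $(\tvf,\tvt,\tvt)$. They have no join, and their meet $(\tvu,\tvu,\tvt)$ is not admissible. Their meet in $\com(D)$ is $\vu$.
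\hfill$\diamond$
\end{example}

\section{The General Result}\label{sec:general}

Fix a wADF $D$ and abbreviate $\Gamma_D$ to $\Gamma$. We need three standard observations, none of which uses (C3).
\begin{itemize}
\item[(A)] \emph{$\Gamma$ is monotone.} If $v\ileq v'$, then $[v']_c\subseteq[v]_c$, and passing to a subset can only raise a meet.
\item[(B)] \emph{A set of interpretations with an upper bound has a join}, namely the meet of its upper bounds.
\item[(C)] \emph{$\adm(D)$ is closed under $\Gamma$ and under all joins that exist.} By (A), $v\ileq\Gamma(v)$ gives $\Gamma(v)\ileq\Gamma(\Gamma(v))$. If $j$ is the join of $X\subseteq\adm(D)$, then $x\ileq\Gamma(x)\ileq\Gamma(j)$ for all $x\in X$, so $j\ileq\Gamma(j)$.
\end{itemize}
We write $v\ileq Y$ if $v\ileq y$ for all $y\in Y$. For empty $Y$ this is no restriction on $v$.

\begin{lemma}[Interpolation]\label{lem:interpolation}
Let $a\in\adm(D)$ and $Y\subseteq\com(D)$ with $a\ileq Y$. Then there is a complete interpretation $k$ with $a\ileq k\ileq Y$. For $Y\neq\emptyset$ this holds even without (C3).
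\end{lemma}
\begin{proof}
Put
\begin{align*}
U&=\{v\in\adm(D)\mid a\ileq v\ileq Y\},\\
K&=\{x\in U\mid x\sqcup v\text{ exists for every }v\in U\}.
\end{align*}
By (C), $U$ is closed under existing joins of non-empty subsets. It is also closed under $\Gamma$, since $v\ileq\Gamma(v)\ileq\Gamma(y)=y$ for $v\in U$ and $y\in Y$. Directed subsets of $U$ have joins by (C3), or by (B) if $Y\neq\emptyset$.

We have $a\in K$, as $a$ is least in $U$. If $x,x'\in K$, then $x\sqcup x'\in K$, because $x\sqcup(x'\sqcup v)$ exists for every $v\in U$. So $K$ is directed and has a join $k\in U$.

Let $v\in U$. The directed set $\{x\sqcup v\mid x\in K\}$ has a join $c\in U$, which lies above $k$ and $v$. Hence
\[
\Gamma(k)\ileq\Gamma(c)\qquad\text{and}\qquad v\ileq c\ileq\Gamma(c),
\]
and $\Gamma(k)\sqcup v$ exists by (B). Thus $\Gamma(k)\in K$, which gives $\Gamma(k)\ileq k$. As $k$ is admissible, it is complete.
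\end{proof}

\begin{example}
In Example~\ref{ex:running}, take $Y=\emptyset$. For $a=\vu$, the set $U=\adm(D)$ has no join, but $K=\{\vu\}$ has the complete join $\vu$. For $a=(\tvt,\tvf,\tvu)$, we get $K=U=\{a,(\tvt,\tvf,\tvt)\}$ and $k=(\tvt,\tvf,\tvt)$.
\hfill$\diamond$
\end{example}

Theorem~3.11 of \cite{wADF} now follows by choosing $a$ and $Y$.

\begin{theorem}\label{thm:main}
Every wADF $D$, with an ordering satisfying (C1)--(C3), has the following properties.
\begin{enumerate}
\item All preferred interpretations are complete. The converse fails for some $D$.
\item The grounded interpretation exists and is the least element of $\com(D)$.
\item $(\com(D),\ileq)$ is a complete meet-semilattice: in $\com(D)$, (a) every non-empty subset has a meet, and (b) every directed subset has a join.
\end{enumerate}
Without (C3), items 1 and 3(a) still hold, and item 2 holds whenever $\com(D)\neq\emptyset$.
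\end{theorem}
\begin{proof}
1. If $v$ is preferred, then $\Gamma(v)$ lies above $v$ and is admissible by (C), so it equals $v$. In Example~\ref{ex:running}, $\vu$ is complete and not preferred.

2. Apply the lemma to $a=\vu$ and $Y=\com(D)$. It gives a fixpoint below all fixpoints.

3(a). Given a non-empty $Y\subseteq\com(D)$, let $a$ be the join of its complete lower bounds. It exists by (B), is admissible by (C), and satisfies $a\ileq Y$. The lemma gives a complete lower bound of $Y$ above all the others.

3(b). Given a directed $X\subseteq\com(D)$, let $a=\join X$, which is admissible by (C), and let $Y$ be the set of complete upper bounds of $X$. The lemma gives a complete upper bound of $X$ below all the others.

For the last claim, note that (C3) entered only in 3(b), and in item 2 if $Y$ is empty.
\end{proof}

\section{Alternative Completeness Conditions}\label{sec:alternative}

In place of (C3), the definition in \cite{wADF} asks for joins of ascending chains, written $x_1\ileq x_2\ileq\ldots$\,. This can refer to all chains or to sequences indexed by $\mathbb{N}$ only. We check that Theorem~\ref{thm:main} loses nothing under either reading. This section uses the axiom of choice, and Section~\ref{sec:general} does not depend on it.

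The first reading is equivalent to (C3). This is well known for arbitrary partial orders \cite{Markowsky}, and (C2) makes it easy.

\begin{proposition}
Under (C1) and (C2), condition (C3) holds iff every non-empty chain in $\Vu$ has a join.
\end{proposition}
\begin{proof}
Non-empty chains are directed, which gives one direction. For the other, recall from (B) that bounded sets have joins. Suppose that some directed set has no upper bound, and let $Z$ be an unbounded subset of it of least cardinality $\kappa$. By directedness $\kappa$ is infinite. Write $Z=\{z_\alpha\mid\alpha<\kappa\}$. For each $\beta<\kappa$, the set $\{z_\alpha\mid\alpha\leq\beta\}$ has fewer than $\kappa$ elements and therefore has a join. These joins form a chain whose join bounds $Z$, a contradiction.
\end{proof}

Under the second reading, the last sentence of Theorem~\ref{thm:main} applies. It yields item 1, all non-empty meets, and item 2 whenever there is a fixpoint at all. What it leaves out is the unconditional existence of the grounded interpretation and item 3(b). Both are false under this reading, as the familiar successor map on $\omega_1$ shows (cf.\ \cite[Section~4]{BL}).

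\begin{example}
Let $V=\omega_1$ be the set of countable ordinals in their usual order, with $\tvu$ added below $0$. Then (C1) and (C2) hold, and every ascending sequence has a join. Take a single statement $s$ that is its own parent, with $C_s(w)=f(w(s))$ for a monotone $f:V\to V$. Identifying $v$ with $v(s)$, we have $\Gamma(\tvu)=f(0)$ and $\Gamma(\alpha)=f(\alpha)$ for $\alpha\in V$.

If $f(\alpha)=\alpha+1$ throughout, there is no complete interpretation and hence no grounded one. If instead $f(\alpha)=\alpha$ for finite $\alpha$ and $f(\alpha)=\alpha+1$ otherwise, the complete interpretations are $0,1,2,\ldots$, an ascending sequence with no complete upper bound.
\hfill$\diamond$
\end{example}

\section{Related Work and Conclusions}\label{sec:conclusions}

We have obtained the structure theorem for wADFs from one lemma, which places a complete interpretation between an admissible one and any set of complete ones above it. The theorem belongs to \cite{wADF} and its predecessors \cite{Dung,Revisited}. Observations (A)--(C) and the argument for item 1 are the usual ones. We have not considered the different semantics for wADFs proposed by Bogaerts \cite{Bogaerts}.

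The standard route to items 2 and 3 uses two fixpoint theorems. The one for CPOs gives the grounded interpretation and, applied above $\join X$, the join in $\com(D)$ of a directed set $X$. The Knaster--Tarski theorem \cite{Tarski}, applied below $\meet Y$, gives the meet of $Y$ in $\com(D)$. Alternatively, one can start from the general results that the fixpoints of a monotone map inherit chain completeness \cite{Markowsky} or directed completeness \cite[Theorem~5]{Dacar}. Either way the work lies in the CPO theorem, which is classically proved by transfinite iteration, by the Bourbaki--Witt theorem or by Zorn's lemma.

The simplest proof of that theorem from first principles known to us, and the closest to ours, is Pataraia's \cite{Pataraia} in the form given by Dacar (see \cite[Theorem~3.2]{BL}). In the present terms, it forms the set of all monotone maps $g:\adm(D)\to\adm(D)$ with $v\ileq g(v)$ for all $v$. It shows that this set has directed joins and is itself directed, by composing maps. Its greatest element then takes only complete values. A further step passes from fixpoints to least fixpoints. Our proof can be seen as keeping only the maps $v\mapsto x\sqcup v$, each of which is described by a single interpretation $x$. The operator $\Gamma$ is in general not among these maps, but this does no harm, since $\Gamma(x\sqcup v)$ bounds both $\Gamma(x)$ and $v$ when $v$ is admissible.

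The set $K$ has precedents as well. For $Y\neq\emptyset$ we have $K=U$, and the lemma reduces to Tarski's argument. For $Y=\emptyset$ and $a=\vu$, the interpretation $k$ is the greatest admissible one compatible with all admissible ones. This is the analogue of the ideal extension of Dung, Mancarella and Toni \cite{DMT}, in the labelling form studied by Caminada \cite{Caminada}, and the ideal extension is known to be complete. Similar joins serve to describe radicals in lattice theory without maximal elements (see \cite{BH}). What we add is the use of this construction, between arbitrary bounds, to produce fixpoints before any complete or preferred interpretation is known to exist.

The resulting proof is simpler than these routes in three respects:
\begin{enumerate}
\item It contains a single fixpoint argument. Existence, leastness, meets and directed joins are all instances of it.
\item It works with two explicitly defined sets of interpretations. No poset of operators has to be built or shown to be complete.
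\item It uses no induction, finite or transfinite, and no maximality principle or other form of choice.
\end{enumerate}
The saving comes from condition (C2), which is part of the definition of a wADF but which the general CPO theorem does not exploit. For the same reason, our argument does not replace Pataraia's on orderings in which bounded sets may lack joins.

\end{document}
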